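\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\title[Lower bounds for Pontryagin-type structures]{Two lower bounds for the
control systems of Pontryagin-type $C^0$-Finsler manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $C^0$-Finsler structure $F$ is of Pontryagin type if it is locally described by
$F$-families, which are control systems of $C^1$ unit vector fields. A recent
addendum of Rodrigues and Fukuoka draws attention to the local and auxiliary
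nature of these families. We show that neither feature can be removed from the
definition in any dimension $n\geq 2$. First, we construct a Pontryagin-type
structure on $\R^n$ for which an open set carries an $F$-family exactly when all
its components have Euclidean diameter at most one. Every Pontryagin-type
$n$-manifold is covered by the domains of $n+1$ families, and every $n$-manifold
has a structure that requires $n+1$. Second, the Pontryagin-type structures on a
given $n$-manifold form a complete analytic set, so no Borel condition on $F$
characterizes them. The examples are reversible and have dual norms of class
$C^{1,1}$. On surfaces this regularity is optimal: if the dual norm is $C^2$,
then every parallelizable open set carries an $F$-family.
\end{abstract}

\maketitle

\section{Introduction}

This work studies two limitations of the theory of Pontryagin-type $C^0$-Finsler
manifolds, which was introduced in \cite{FR} and revisited in the addendum
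\cite{RF}. The control systems behind that theory are only assumed to exist
locally, and they are extra data besides the Finsler structure. We ask how large
their domains can be taken, and whether their existence can be read off from the
structure.

Throughout, $M$ is a second countable smooth manifold of dimension $n\geq 2$.
A $C^0$-Finsler structure is a continuous map $F:TM\to\R$ whose restrictions $F_x$
to the tangent spaces are asymmetric norms. It is reversible if every $F_x$ is a
norm. We write $S_F[x]$ for the unit sphere of $F_x$ and $F_*:T^*M\to\R$ for the
dual norm. Regularity statements about $F$ and $F_*$ refer to the slit bundles
$TM\setminus 0$ and $T^*M\setminus 0$, and $C^{1,1}$ means that the first
derivatives are locally Lipschitz. The Euclidean norm is denoted by $|\cdot|$.

\begin{definition}[\cite{FR,RF}]\label{def_family}
An \emph{$F$-family} on an open set $V\subset M$ is a family
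$\{X_u;\,u\in S^{n-1}\}$ of $C^1$ vector fields on $V$ such that
\begin{enumerate}
\item $u\mapsto X_u(x)$ maps $S^{n-1}$ homeomorphically onto $S_F[x]$ for each
$x\in V$;
\item in local coordinates, $X_u(x)$ and its first derivatives in $x$ are
continuous in $(x,u)$.
\end{enumerate}
$F$ is \emph{of Pontryagin type at $p$} if some neighborhood of $p$ carries an
$F$-family. It is \emph{of Pontryagin type} if this holds at every point.
\end{definition}

We call the family \emph{smooth} if its derivatives in $x$ of all orders exist
and are continuous in $(x,u)$. If $F$ is of Pontryagin type, $\nu(F)$ denotes the
least number of open sets, each carrying an $F$-family, that cover $M$. These
sets need not be connected.

An $F$-family gives Hamiltonians $H_u(x,\alpha)=\alpha(X_u(x))$ and the
\emph{extended geodesic field}
\[
\E(x,\alpha)=\{\vec H_u(x,\alpha);\ H_u(x,\alpha)=F_*(x,\alpha)\},
\qquad (x,\alpha)\in T^*V\setminus 0.
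\]
By Pontryagin's maximum principle, a unit speed minimizing path contained in $V$
lifts to an integral curve of $\E$.

\begin{remark}\label{rem_touch}
We have $H_u\leq F_*$. If $F_*$ is differentiable, then $dH_u=dF_*$ wherever
equality holds, so $\E$ is the Hamiltonian vector field of $F_*$. Thus a
Pontryagin-type structure with $F_*\in C^{1,1}$ has a single-valued, locally
Lipschitz extended geodesic field that does not depend on the families.
\end{remark}

The addendum corrects \cite{FR} by confining $\E$ and the lifting theorem to the
domain of one $F$-family. It then goes beyond a single chart in two ways. One is
to find an $F$-family on a larger open set, as was done for Lie groups in
\cite{PF,FS}. The other is to glue local lifts, under the assumption that every
$F_x$ is $C^1$. The addendum also shows that $\E$ depends only on $F$ under that
assumption, and for homogeneous spaces. One may therefore hope that only the
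topology of $TM$ prevents $F$-families from being global, and that they can
eventually be replaced by a regularity condition on $F$. We prove the following.

\begin{enumerate}[(A)]
\item There is a Pontryagin-type structure on $\R^n$ such that an open set
carries an $F$-family if and only if each of its components has Euclidean
diameter at most $1$. The inequality $\nu(F)\leq n+1$ always holds, and on every
$M$ some $F$ attains it (Proposition~\ref{prop_small} and
Corollary~\ref{cor_number}).
\item On every $M$, the Pontryagin-type structures form a complete analytic,
hence non-Borel, subset of $C(TM)$ (Corollary~\ref{cor_borel}).
\item The structures that prove (A) and (B) are reversible and satisfy
$F_*\in C^{1,1}$. For $n=2$ this cannot be raised to $C^2$: on a surface with
$F_*\in C^2$, every parallelizable open set carries an $F$-family
(Proposition~\ref{prop_C2}).
\end{enumerate}

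These statements concern the existence of $F$-families. They do not assert that
minimizing paths fail to lift to integral curves of $\E$.

The closest earlier results known to us are local obstructions to other kinds of
parametrization. Cannarsa and Wolenski \cite{CW} observed that a differential
inclusion with semiconvex Hamiltonian need not have a $C^1$ parametrization,
using velocity sets with empty interior. Lokutsievskiy and Zelikin \cite{LZ}
noted that a polyhedral structure need not be given by the convex hull of
finitely many smooth vector fields. A limitation of a different kind, smooth
extremals that are not locally minimizing, is exhibited in \cite{FPR}. The
obstruction in (A) is a holonomy, forced by corners of the unit spheres. For (B)
we combine it with Whitney's phenomenon of functions that are not constant on a
connected critical set \cite{W35,Norton,AGPP}.

In Section~\ref{sec_main} we construct structures whose $F$-families are governed
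by prescribed extension problems for scalar functions. In
Section~\ref{sec_global} we prove (A) and (C), and in
Section~\ref{sec_intrinsic} we prove (B).

\section{Main theorem}\label{sec_main}

For a map $f$ on an open subset of $\R^n$, let $\|f\|_m$ be the supremum of the
absolute values of its partial derivatives of orders $0,\dots,m$.

\begin{definition}
An \emph{extension problem} is a triple $(P,Q,g)$, where $P$ and $Q$ are bounded
open subsets of $\R^n$, $Q$ is nonempty and connected, and $g\in C^\infty(\R^n)$.
A \emph{solution} on an open set $V$ is a function $f\in C^1(V)$ such that
\[
df=0\ \text{ on } V\cap P,\qquad df=dg\ \text{ on } V\cap Q.
\]
\end{definition}

\begin{theorem}\label{thm_main}
Let $(P_k,Q_k,g_k)$, $k\geq1$, be extension problems, and let $c_k\geq 1$ be
numbers with $\|g_k\|_{k+1}\leq c_k$. There is a reversible $C^0$-Finsler
structure $F$ on $\R^n$, Euclidean outside $\bigcup_k(P_k\cup Q_k)$, with the
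following properties.
\begin{enumerate}
\item\label{it_nec} If an open set $V\supset Q_k$ carries an $F$-family, then the
$k$-th problem has a solution on $V$.
\item\label{it_suf} If, for every $k$, the $k$-th problem has a solution $f_k$ on
an open set $V$ with $\|f_k\|_1\leq c_k$, then $V$ carries an $F$-family.
\item\label{it_smooth} If in addition the $f_k$ are smooth and
$\|f_k\|_{k+1}\leq c_k$, then $V$ carries a smooth $F$-family.
\item\label{it_dual} If every $x\neq0$ has a neighborhood satisfying the
hypotheses of Item \eqref{it_smooth}, then $F_*$ is $C^{1,1}$ on all of
$T^*\R^n\setminus0$.
\end{enumerate}
\end{theorem}

\begin{remark}
We reserve an interval of slopes for each problem and fill it with a dense set of
corners of the unit sphere. These corners stay fixed over $P_k$ and move
according to $g_k$ over $Q_k$. A $C^1$ unit vector field cannot cross a corner
transversally, so its slope has to follow them.
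\end{remark}

\begin{proof}[Proof of Theorem \ref{thm_main}]
\emph{Construction of $F$.} Set
\[
s_k=4^{-k},\qquad r_k=\frac{s_k}{10},\qquad h_k=\frac{r_k}{2c_k},\qquad
J_k=(s_k-r_k,s_k+r_k),
\]
and let $(s_{kj})_{j\geq1}$ be a dense sequence in $J_k$. Choose smooth functions
$p_k,q_k\geq0$ that are positive on $P_k$ and $Q_k$ respectively, vanish with all
their derivatives at every other point, and satisfy
\begin{equation}\label{eq_pq}
\|p_k\|_{k+1},\ \|q_k\|_{k+1}\leq \frac{2^{-k}}{8n}.
\end{equation}
Sums of bump functions with rapidly decreasing coefficients will do. Let
$\mathcal B$ be the countable collection of the $1$-forms
\begin{align}
&2^{-j}p_k\,\bigl(dx^i-s_{kj}\,dx^1\bigr),\label{eq_formP}\\
&2^{-j}q_k\,\bigl(dx^i-(s_{kj}+\delta^i_2h_kg_k)\,dx^1\bigr),\label{eq_formQ}
\end{align}
where $k,j\geq1$, $2\leq i\leq n$, and $\delta^i_2$ is the Kronecker symbol.
Since $\|h_kg_k\|_{k+1}\leq r_k/2$, it follows from \eqref{eq_pq} that
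\begin{equation}\label{eq_sum}
\sum_{\beta\in\mathcal B}|\beta_x|\leq\frac12,\qquad
\sum_{\beta\in\mathcal B}\|\beta\|_m<\infty\quad\text{for every } m.
\end{equation}
Therefore
\begin{equation}\label{eq_F}
F(x,y)=|y|+\sum_{\beta\in\mathcal B}|\beta_x(y)|
\end{equation}
is a reversible $C^0$-Finsler structure, Euclidean outside
$\bigcup_k(P_k\cup Q_k)$.

\smallskip
\emph{Item \eqref{it_nec}.} Let $X$ be a $C^1$ unit vector field on $V$. We claim
that, for $\beta\in\mathcal B$,
\begin{equation}\label{eq_tangent}
d(\beta(X))=0\quad\text{at every zero of }\beta(X).
\end{equation}
Fix $x\in V$ and $\xi\in\R^n$, and apply the operation
\[
\phi\longmapsto\lim_{t\to0^+}\frac{\phi(x+t\xi)+\phi(x-t\xi)-2\phi(x)}{t}
\]
to the identity $|X|+\sum_\beta|\beta(X)|=1$. By \eqref{eq_sum}, the local
Lipschitz constants of the terms are summable, so we may do this term by term.
A term that is differentiable at $x$ contributes $0$. A term with
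$\beta(X)(x)=0$ contributes $2|d(\beta(X))_x\xi|$. The total is $0$, which proves
\eqref{eq_tangent}.

Fix $k$, and let $\mathbf e=(1,0,\dots,0)$ and $\mathbf s=(s_k,\dots,s_k)$ in
$\R^{n-1}$. On $V'=\{X^1\neq0\}$ define
\[
\sigma=(X^2/X^1,\dots,X^n/X^1),\qquad \tilde\sigma=\sigma-h_kg_k\mathbf e.
\]
By \eqref{eq_tangent}, a component of $\sigma$ is critical at every point of
$P_k\cap V'$ where its value is one of the $s_{kj}$. If it had a noncritical
point in $P_k\cap V'$ with value in $J_k$, it would take some value $s_{kj}$ at a
nearby noncritical point. The same reasoning applies to $\tilde\sigma$ on $Q_k$.
Hence
\begin{equation}\label{eq_forced}
d\sigma=0\ \text{ on } P_k\cap\sigma^{-1}(J_k^{n-1}),\qquad
d\tilde\sigma=0\ \text{ on } Q_k\cap\tilde\sigma^{-1}(J_k^{n-1}).
\end{equation}

Suppose now that $V\supset Q_k$ carries an $F$-family. Choose $X$ in the family
so that $\tilde\sigma=\mathbf s$ at some point of $Q_k$. The set
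$\{x\in Q_k\cap V';\,\tilde\sigma(x)=\mathbf s\}$ is open by \eqref{eq_forced}.
It is closed in $Q_k$, because it is the set where the nowhere vanishing field
$X$ is parallel to $(1,\mathbf s+h_kg_k\mathbf e)$. So it equals $Q_k$.

Take $\tau\in C_c^\infty(J_k^{n-1})$ with $\tau(\mathbf s+t\mathbf e)=t/h_k$ for
$|t|\leq r_k/2$. Since $|\sigma|\to\infty$ as one approaches a point of
$V\setminus V'$, the function $\tau\circ\sigma$ extends by zero to some
$f\in C^1(V)$. We have $f=g_k$ on $Q_k$, and $df=0$ on $V\cap P_k$ by
\eqref{eq_forced}.

\smallskip
\emph{Items \eqref{it_suf} and \eqref{it_smooth}.} Put $m=1$ in the first case
and $m=\infty$ in the second. Call a map on $V\times S^{n-1}$ \emph{regular} if
its derivatives in $x$ of order at most $m$ exist and are continuous in $(x,u)$.

The intervals $I_k=(s_k-5r_k,s_k+5r_k)$ are pairwise disjoint. Choose
$\lambda_k\in C_c^\infty(I_k)$ with $0\leq\lambda_k\leq1$,
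$|\lambda_k'|\leq1/r_k$, and $\lambda_k(s)=1$ for $|s-s_k|\leq2r_k$. For $x\in V$
set
\[
\Theta_x(s)=s+\sum_kh_kf_k(x)\lambda_k(s),\qquad
\Psi_x(u)=u+\sum_kh_kf_k(x)\,u^1\lambda_k(u^2/u^1)\,e_2,
\]
where $e_2$ is the second coordinate vector and $\Psi_x(u)=u$ if $u^1=0$. As
$|h_kf_k|\leq r_k/2$, the map $\Theta_x$ restricts to an increasing bijection of
each $I_k$, and it is the identity elsewhere. The map $\Psi_x$ changes only the
second coordinate, and it replaces the slope $s=u^2/u^1$ by $\Theta_x(s)$. Thus
$\Psi_x$ is a continuous homogeneous bijection of $\R^n$. It satisfies
$|\Psi_x(u)|\geq|u|/2$, and the bounds on the $f_k$ show that it is regular.
Consequently
\[
X_u(x)=\frac{\Psi_x(u)}{F(x,\Psi_x(u))},\qquad u\in S^{n-1},
\]
satisfies Item (1) of Definition~\ref{def_family}. It remains to prove that the
denominator is regular.

Fix $\beta\in\mathcal B$ and let $\phi(x,u)=\beta_x(\Psi_x(u))$. We claim that at
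a zero $(x_0,u)$ of $\phi$, all derivatives of $\phi$ in $x$ of order at most $m$
vanish. This is clear if the factor $p_k$ or $q_k$ of $\beta$ vanishes at $x_0$.
Otherwise the last factor in \eqref{eq_formP} or \eqref{eq_formQ} vanishes on
$\Psi_{x_0}(u)$. If $i\geq3$ or $u^1=0$, the value of that factor on $\Psi_x(u)$
does not depend on $x$, and the claim follows. In the remaining case,
$s=u^2/u^1$ satisfies $|\Theta_{x_0}(s)-s_k|<3r_k/2$. Then $s\in I_k$, so
$|s-s_k|<2r_k$ and $\lambda_k(s)=1$. The value of the factor is therefore
\[
u^1\bigl(s-s_{kj}+h_kf_k(x)\bigr)\quad\text{or}\quad
u^1\bigl(s-s_{kj}+h_k(f_k-g_k)(x)\bigr),
\]
with $x_0\in P_k$ or $x_0\in Q_k$ respectively. It is constant near $x_0$,
because $f_k$ is a solution. This proves the claim.

By the claim, $\sgn(\phi)\,\partial_x^\gamma\phi$ is continuous for every
multi-index with $|\gamma|\leq m$. For $|\gamma|<m$, it is $o(|x-x_0|)$ at each
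zero $(x_0,u)$ of $\phi$. Induction on $|\gamma|$ shows that $|\phi|$ is regular,
with
\begin{equation}\label{eq_abs}
\partial_x^\gamma|\phi|=\sgn(\phi)\,\partial_x^\gamma\phi.
\end{equation}
Now \eqref{eq_sum} and \eqref{eq_abs} allow us to differentiate the series for
$F(x,\Psi_x(u))$ term by term, so this function is regular.

\smallskip
\emph{Item \eqref{it_dual}.} Let $D$ be an open ball of covectors whose closure
misses $0$. A function that becomes convex after adding a multiple of the squared
Euclidean norm, and concave after subtracting one, is $C^{1,1}$
\cite[Corollary 3.3.8]{CS}. We check both properties for $F_*$ on $\R^n\times D$.

For the families of Item \eqref{it_smooth} we have $\|h_kf_k\|_2\leq r_k/2$ for
all $k$. By \eqref{eq_sum} and \eqref{eq_abs}, $\|X_u\|_2$ is bounded
independently of $u$ and $V$. Since $F_*=\max_uH_u$ over $V$, there is a constant
$C$ such that $F_*+C(|x|^2+|\alpha|^2)$ is locally convex on
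$(\R^n\setminus\{0\})\times D$. It is then convex along every segment that avoids
$\{x=0\}$. As $n\geq2$, every segment in $\R^n\times D$ is a limit of such
segments, and convexity on $\R^n\times D$ follows by continuity.

For $t\in[-1,1]^{\mathcal B}$ put $b_t(x)=\sum_\beta t_\beta\beta_x$. The closed
unit ball of $F_*(x,\cdot)$ has support function \eqref{eq_F}, so it is the union
of the closed Euclidean unit balls centered at the points $b_t(x)$. Hence
\[
F_*(x,\alpha)=\inf_t\Phi(b_t(x),\alpha),
\]
where $\Phi(b,\alpha)$ is the positive root $\rho$ of $|\alpha-\rho b|=\rho$. The
function $\Phi$ is smooth for $|b|<1$ and $\alpha\neq0$. By \eqref{eq_sum}, the
functions under the infimum have uniformly bounded Hessians on $\R^n\times D$.
So $F_*-C(|x|^2+|\alpha|^2)$ is concave for large $C$.
\end{proof}

\begin{remark}\label{rem_transplant}
A structure on $\R^n$ that is Euclidean outside a ball can be placed in any $M$.
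Take a chart onto $\R^n$ and a Riemannian metric on $M$ that is Euclidean on a
larger ball of the chart, and replace the metric by the given structure there.
\end{remark}

\section{To what extent $F$-families can be made global}\label{sec_global}

We first apply Theorem~\ref{thm_main} to problems supported near loops. Then we
give two situations in which the resulting obstruction cannot occur.

\subsection{Small domains}

\begin{proposition}[Small domains]\label{prop_small}
Let $W$ be $\R^n$ or an open ball of radius greater than $1$. There is a
reversible Pontryagin-type structure $F$ on $\R^n$, Euclidean outside $W$ and
with $F_*\in C^{1,1}$, such that the following are equivalent for every open set
$V\subset\R^n$:
\begin{enumerate}[\rm(a)]
\item $V$ carries an $F$-family;
\item $V$ carries a smooth $F$-family;
\item every component of $V\cap W$ has Euclidean diameter at most $1$.
\end{enumerate}
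\end{proposition}

\begin{proof}
Call an open ball rational if its center and radius are rational. Enumerate the
quadruples $(A_k,B_k,P_k,Q_k)$ in which
\begin{itemize}
\item $A_k$ and $B_k$ are rational balls at distance greater than $1$;
\item $P_k$ and $Q_k$ are nonempty connected finite unions of rational balls,
with closures in $W$;
\item $\overline{P_k}\cap\overline{Q_k}\subset A_k\cup B_k$.
\end{itemize}
Choose $g_k\in C_c^\infty(\R^n)$ equal to $0$ on $A_k$ and to $1$ on $B_k$.
The compact sets $\overline{P_k}\setminus(A_k\cup B_k)$ and
$\overline{Q_k}\setminus(A_k\cup B_k)$ are disjoint, so there is
$\rho_k\in C_c^\infty(W)$ equal to $0$ on the first and to $1$ on the second.
Let $c_k\geq1$ bound the norms $\|\cdot\|_{k+1}$ of $g_k$, $\rho_kg_k$ and
$\rho_k(g_k-1)$. Let $F$ be given by Theorem~\ref{thm_main}.

Assume (c), and let $D$ be a component of $V\cap W$. If $D$ misses $B_k$, put
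$f_k=\rho_kg_k$ on $D$. Then $f_k=0$ on $D\cap P_k$ and $f_k=g_k$ on $D\cap Q_k$.
If $D$ meets $B_k$, then it misses $A_k$, and we put $f_k=\rho_k(g_k-1)$ on $D$.
Then $f_k=0$ on $D\cap P_k$ and $f_k=g_k-1$ on $D\cap Q_k$. Extending by zero to
$V\setminus W$, we obtain smooth solutions with $\|f_k\|_{k+1}\leq c_k$. Item
\eqref{it_smooth} of the theorem gives (b). In particular $F$ is of Pontryagin
type, and Item \eqref{it_dual} gives $F_*\in C^{1,1}$.

Clearly (b) implies (a). Finally, suppose that (a) holds and that a component $D$
of $V\cap W$ contains points $a,b$ with $|a-b|>1$. As $D$ is open and connected
and $n\geq2$, there are two polygonal arcs in $D$ from $a$ to $b$ that meet only
at their ends. Take rational balls $A\ni a$ and $B\ni b$ at distance greater
than $1$. Cover each arc by finitely many rational balls that meet it, and call
the two unions $P$ and $Q$. If these balls are small enough, then
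$P\cup Q\subset D$ and $(A,B,P,Q)$ is one of our quadruples, say the $k$-th.
Item \eqref{it_nec} provides a function $f$ that is constant on $P$, with
$f-g_k$ constant on $Q$. This gives the contradiction
\[
0=f(b)-f(a)=g_k(b)-g_k(a)=1.\qedhere
\]
\end{proof}

In the case $W=\R^n$, no path between points at Euclidean distance greater than
$1$ lies in the domain of an $F$-family. This applies in particular to minimizing
paths.

\begin{corollary}\label{cor_number}
Every Pontryagin-type structure on an $n$-manifold satisfies $\nu(F)\leq n+1$.
Every manifold of dimension $n\geq2$ has a reversible Pontryagin-type structure
with $F_*\in C^{1,1}$ and $\nu(F)=n+1$.
\end{corollary}

\begin{proof}
By Ostrand's theorem \cite{Ostrand}, every open cover of an $n$-dimensional
metric space has an open refinement that is the union of $n+1$ collections of
pairwise disjoint sets. Apply this to the cover by domains of $F$-families. A
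disjoint union of open sets that carry $F$-families also carries one, so
$\nu(F)\leq n+1$.

For the lower bound, let $W$ be a ball containing the cube $[0,2]^n$, and place
the structure of Proposition~\ref{prop_small} in $M$ as in
Remark~\ref{rem_transplant}. Suppose that $V_1,\dots,V_N$ carry $F$-families and
cover $M$. Finitely many components of the sets $V_i\cap W$ cover the cube, and
none of them meets two opposite faces. Lebesgue's covering theorem
\cite[Chapter IV]{HW} says that some point then belongs to $n+1$ members of this
cover. Distinct components of one $V_i\cap W$ are disjoint, so $N\geq n+1$.
\end{proof}

\subsection{Differentiable norms}

For the class treated by the gluing argument of \cite{RF}, both questions of the
introduction have simple answers. The construction of the families below is the
standard radial normalization (compare \cite[Sections 6 and 7]{FR}).

\begin{proposition}[Differentiable norms]\label{prop_C1}
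Suppose that every $F_x$ is $C^1$ away from the origin. Then $F$ is of Pontryagin
type if and only if $F$ is $C^1$ on $TM\setminus0$. In that case every
parallelizable open set carries an $F$-family.
\end{proposition}

\begin{proof}
If $F$ is $C^1$ and $E_1,\dots,E_n$ is a smooth frame, then dividing the fields
$\sum_iu^iE_i$ by their $F$-norms gives an $F$-family.

Conversely, let $\{X_u\}$ be an $F$-family in a chart. Pointwise convergence of
differentiable convex functions to a differentiable limit implies locally uniform
convergence of their gradients \cite[Theorem 25.7]{Rock}. So $d_yF$ is jointly
continuous for $y\neq0$. Let $v=X_u(x)$. From $F(x+\xi,X_u(x+\xi))=1$ and the
mean value theorem in $y$, we get
\[
F(x+\xi,v)-F(x,v)=-d_yF(x,v)\,DX_u(x)\,\xi+o(|\xi|).
\]
The control $u$ depends continuously on $(x,v)$. Thus $d_xF$ exists and is
continuous on the unit sphere bundle, and by homogeneity on $TM\setminus0$.
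\end{proof}

\subsection{Surfaces with twice differentiable dual norm}

The next result allows the unit circles to have corners, and it does not assume
that $F$ is of Pontryagin type.

\begin{proposition}[Optimal regularity on surfaces]\label{prop_C2}
Let $F$ be a $C^0$-Finsler structure on a surface, with $F_*\in C^2$. Then every
parallelizable open set $V$ carries an $F$-family. In particular, $F$ is of
Pontryagin type.
\end{proposition}

\begin{proof}
Use a smooth frame to identify $TV$ and $T^*V$ with $V\times\R^2$. Put
$e(\theta)=(\cos\theta,\sin\theta)$ and $h(x,\theta)=F_*(x,e(\theta))$.
Subscripts $x$ and $\theta$ will denote partial derivatives. Define
\[
Y=he+h_\theta e',\qquad \ell=h_\theta+\int_0^\theta h(x,t)\,dt,\qquad
R=h+h_{\theta\theta}\geq0.
\]
The maps $Y$ and $\ell$ are $C^1$ on $V\times\R$, with $Y_\theta=Re'$ and
$\ell_\theta=R$. Also $\ell(x,\theta+2\pi)=\ell(x,\theta)+L(x)$, where $L>0$.

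The point $Y(x,\theta)$ is the unique maximizer of $e(\theta)$ on $S_F[x]$. So
$Y(x,\cdot)$ maps $\R/2\pi\mathbb Z$ onto $S_F[x]$. Its fibers are points or
closed arcs on which $R(x,\cdot)$ vanishes, and these arcs correspond to the
corners. We shall collapse the arcs without losing differentiability.

First observe that
\begin{equation}\label{eq_flat}
\ell(x_0,\theta)=\ell(x_0,\theta')\quad\Longrightarrow\quad
(d\ell,dY)(x_0,\theta)=(d\ell,dY)(x_0,\theta').
\end{equation}
Indeed, let $\theta<\theta'$. Then $R(x_0,\cdot)=0$ on $[\theta,\theta']$, which
settles the derivatives in $\theta$. The $C^1$ function
$x\mapsto\ell(x,\theta')-\ell(x,\theta)$ dominates $|Y(x,\theta')-Y(x,\theta)|$
and vanishes at $x_0$. So both are $o(|x-x_0|)$, which settles the derivatives
in $x$.

\smallskip
\emph{Step 1.} Let $D$ be a coordinate disc with compact closure in a chart of
$V$, and let $\eta>0$. We construct $w^\eta\in C^1(D\times\R)$, with $C^1$ norm
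at most $\eta$ on $D\times[0,2\pi]$, such that $w^\eta_\theta$ is $2\pi$-periodic,
$0\leq w^\eta_\theta\leq R$, and $w^\eta_\theta=R$ near $\{R=0\}$.

Work over a slightly larger closed disc, and take $\varepsilon>0$ with
$2\pi\varepsilon<\min L$ there. Set
\[
\bar\ell(x,\theta)=\sup_{t\geq0}\,\bigl(\ell(x,\theta-t)+\varepsilon t\bigr).
\]
The supremum is attained at some $t\in[0,2\pi]$. So $\bar\ell$ is locally
Lipschitz, and $\bar\ell-\ell$ is periodic with values in $[0,2\pi\varepsilon]$.
At a point where $\bar\ell$ is differentiable, a maximizer $t$ satisfies
\[
d\bar\ell(x,\theta)=d\ell(x,\theta-t),\qquad
0\leq\ell(x,\theta)-\ell(x,\theta-t)\leq2\pi\varepsilon.
\]
By \eqref{eq_flat} and compactness, $d\bar\ell-d\ell\to0$ in $L^\infty$ as
$\varepsilon\to0$. Moreover, $R(x,\theta-t)=\varepsilon$ if $t>0$, while
$R(x,\theta)\geq\varepsilon$ if $t=0$. Hence
$\varepsilon\leq\bar\ell_\theta\leq\max(\varepsilon,R)$ almost everywhere.

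A mollification $\tilde\ell$ of $\bar\ell$ in $(x,\theta)$, of sufficiently small
radius, satisfies
$\varepsilon\leq\tilde\ell_\theta\leq\max(\varepsilon,R+\varepsilon/2)$ on
$D\times\R$. Then $w^\eta=\ell-\tilde\ell+\varepsilon\theta$ has a periodic
derivative in $\theta$, and
\[
\min(R,\varepsilon/2)\leq w^\eta_\theta\leq R.
\]
Its $C^1$ norm on $D\times[0,2\pi]$ is at most $\eta$ if $\varepsilon$, and then
the radius, are small enough.

\smallskip
\emph{Step 2.} The function $w=\ell+\sum_{j\geq1}w^{2^{-j}}$ is $C^1$ on
$D\times\R$. Its derivative $w_\theta$ is periodic, is at least $R$, and vanishes
where $R$ does. For every $N$, it is at least $NR$ near $\{R=0\}$. These
properties are preserved by a partition of unity in $x$, so we obtain such a
function on $V\times\R$. After multiplying by a positive $C^1$ function of $x$,
we have $w\in C^1(V\times\R)$ such that
\begin{itemize}
\item $w(x,\theta+2\pi)=w(x,\theta)+2\pi$;
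\item $w_\theta\geq0$, and $w_\theta$ has the same zeros as $R$;
\item $Y_\theta=w_\theta Z$, where $Z$ is continuous and vanishes on $\{R=0\}$.
\end{itemize}

\smallskip
\emph{Step 3.} The map $(x,\theta)\mapsto(x,w(x,\theta))$ is a proper surjection
of $V\times\R$, hence a quotient map. It collapses exactly the intervals on which
$R(x,\cdot)=0$. Thus $Y(x,\theta)=X(x,w(x,\theta))$ for a continuous map $X$, and
$X(x,\cdot)$ is a homeomorphism from $S^1=\R/2\pi\mathbb Z$ onto $S_F[x]$.

By \eqref{eq_flat}, the pair $(Y_x-Zw_x,\,Z)$ is also constant on the collapsed
intervals. So it equals $G(x,w(x,\theta))$ for a continuous map $G$. We claim
that $dX=G$.

For $\delta>0$, let $\theta^\delta(x,u)$ be the $C^1$ solution of
$w(x,\theta)+\delta\theta=u$, and put $X^\delta(x,u)=Y(x,\theta^\delta(x,u))$.
Then
\[
dX^\delta=(Y_x-Z^\delta w_x,\,Z^\delta)(x,\theta^\delta),\qquad\text{where}\quad
Z^\delta=\frac{w_\theta}{w_\theta+\delta}\,Z.
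\]
As $\delta\to0$, we have $Z^\delta\to Z$ locally uniformly, because $Z$ vanishes
where $w_\theta$ does. Also $w(x,\theta^\delta(x,u))\to u$ locally uniformly.
Hence $X^\delta\to X$ and $dX^\delta\to G$ locally uniformly. So $X$ is $C^1$,
and the fields $X(\cdot,u)$ form an $F$-family on $V$.
\end{proof}

\section{To what extent Pontryagin type can be read from $F$}
\label{sec_intrinsic}

A subset of a Polish space is \emph{analytic} if it is a continuous image of a
Borel subset of a Polish space. It is \emph{complete analytic} if, moreover,
every analytic subset of $\N^\N$ is its preimage under a continuous map. Such a
set is not Borel.

A \emph{tree} is a nonempty set of finite sequences in $\N=\{0,1,\dots\}$ that is
closed under taking prefixes. Trees form a compact metrizable space under
pointwise convergence of their indicator functions. Those with an infinite branch
form a complete analytic set \cite[Theorem 27.1]{Kechris}. We shall encode trees
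as extension problems.

\subsection{Pruned Koch curves}

The tool for the encoding is of a known type. Norton \cite{Norton} constructed
$C^1$ functions that are critical but not constant on fractal quasi-arcs. Aliaga,
Gartland, Petitjean and Proch\'azka \cite[Theorem F]{AGPP} showed that an arc of
bounded turning admits such a function exactly when its length measure is not
$\sigma$-finite. We use this mechanism, and we prove directly the version that we
need.

Let $\Delta\subset\R^2$ be the closed triangle with vertices $a=(0,0)$, $b=(1,0)$
and $(1/2,\sqrt3/6)$. Let $S_0,\dots,S_3$ be the orientation preserving
similarities of ratio $1/3$ that send $(a,b)$ to the consecutive pairs in the
list
\[
a,\quad(1/3,0),\quad(1/2,\sqrt3/6),\quad(2/3,0),\quad b.
\]
For a word $w=d_1\cdots d_l$ in the alphabet $\{0,1,2,3\}$, put $|w|=l$ and
$\Delta_w=S_{d_1}\cdots S_{d_l}(\Delta)$. The images of $a$ and $b$ are the
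\emph{ends} of $\Delta_w$. The four triangles $\Delta_{wd}\subset\Delta_w$ are
its \emph{children}. We use the following elementary facts.
\begin{itemize}
\item Consecutive children meet only at a common end $e$, where they are
separated by an angle $\pi/3$. So points $z,z'$ in these two children satisfy
$|z-e|+|z'-e|\leq2|z-z'|$.
\item Nonconsecutive children of $\Delta_w$ are at distance at least
$3^{-|w|}/6$.
\item The two ends of $\Delta_w$ lie in $\Delta_{w0}$ and $\Delta_{w3}$
respectively. Each is at distance at least $3^{-|w|}/6$ from the other three
children.
\end{itemize}
It follows that if two triangles meet and neither word is a prefix of the other,
then the words have the form
\begin{equation}\label{eq_adjacent}
v\,d\,3\cdots3\quad\text{and}\quad v\,(d+1)\,0\cdots0,
\end{equation}
and the triangles meet only at a common end.

A \emph{block of value $i\in\N$} consists of $i$ letters from $\{0,1,2\}$,
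followed by the letter $3$ and then by four arbitrary letters. A word beginning
with $1$ splits uniquely into that first letter, some blocks, and a proper prefix
of a block. Its \emph{code} is the sequence of values of the complete blocks.

Fix a tree $T$. A word is \emph{live} if it is empty, or if it begins with $1$
and its code lies in $T$. Prefixes of live words are live. A word is
\emph{terminal} if it is not live but all its proper prefixes are. For instance,
$0$, $2$ and $3$ are terminal. We use the same adjectives for the triangles.

\begin{lemma}\label{lem_koch}
\begin{enumerate}[\rm(a)]
\item Suppose that $T$ has no infinite branch. If $f$ is $C^1$ near $\Delta$ and
constant on each terminal triangle, then $f(a)=f(b)$.
\item Suppose that $T$ has an infinite branch. Then some $\psi\in C^1(\R^2)$ is
constant on each terminal triangle, with $\psi=0$ on $\Delta_0$ and $\psi=1$ on
$\Delta_3$.
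\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_l$ be the union of the live triangles with $|w|=l$ and the terminal
triangles with $|w|\leq l$. These triangles form a chain from $a$ to $b$, and
$C_{l+1}\subset C_l$. So $C=\bigcap_lC_l$ is compact and connected. It contains
the terminal triangles and the ends of the live ones. By \eqref{eq_adjacent}, a
point of $C$ in a live triangle lies in one of its children.

(a) Every nonempty live word has a terminal extension. Otherwise, appending the
letter $3$ indefinitely would produce an infinite branch. So the terminal
triangles are dense in $C$, and $df=0$ on $C$.

By K\"onig's lemma, a point of $C$ outside the terminal triangles belongs to the
triangles of all prefixes of some infinite word whose prefixes are live. That
word has only finitely many blocks, so it contains the letter $3$ only finitely
often. Thus $C$ is covered by the terminal triangles and the countably many sets
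\[
E_w=C\cap\bigcap_l\ \bigcup_{v\in\{0,1,2\}^l}\Delta_{wv}.
\]
For each $l$, the set $E_w$ is covered by at most $3^l$ triangles of diameter at
most $3^{-l}$ that meet $C$. The oscillation of $f$ on these triangles is
uniformly $o(3^{-l})$. So $f(E_w)$ has measure zero. The interval $f(C)$
therefore has measure zero, and it is a point.

(b) Let $(i_1,i_2,\dots)$ be a branch. Form a random infinite word by writing $1$
and then independent, uniformly distributed blocks of values $i_1,i_2,\dots$. Let
$\mu(w)$ be the probability that it begins with $w$. Then $\mu(w)=0$ for terminal
$w$.

Along a word of positive probability, the quantity $3^{|w|}\mu(w)$ is multiplied
by $3$ at the first letter. Within a block of value $i$, it is unchanged by the
first $i$ letters, multiplied by $3$ at the next letter, and multiplied by $3/4$
at each of the last four. A complete block thus contributes the factor
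$243/256<1$. Hence there is a sequence $\varepsilon_l\to0$ with
\begin{equation}\label{eq_mu}
\mu(w)\leq\varepsilon_{|w|}\,3^{-|w|}\quad\text{for all }w.
\end{equation}

Put $K_\emptyset=[0,1]$, and divide each $K_w$ into consecutive closed intervals
$K_{w0},\dots,K_{w3}$ of lengths $\mu(w0),\dots,\mu(w3)$, possibly zero. For
$z\in C$, consider the intervals $K_w$ with $w$ live or terminal and
$z\in\Delta_w$. Any two of them meet, by \eqref{eq_adjacent}, and their lengths
have infimum zero. So they have exactly one common point, which we call
$\psi(z)$. The function $\psi$ is constant on each terminal triangle. It equals
$0$ on $\Delta_0$ and $1$ on $\Delta_3$.

Set $\omega(t)=6t\max\{\varepsilon_l;\,3^{-l}\leq6t\}$ for $t>0$, and
$\omega(0)=0$. This function is nondecreasing and is $o(t)$ as $t\to0$. By
\eqref{eq_mu}, if $v$ is live and $z,z'\in C\cap\Delta_v$, then
\begin{equation}\label{eq_far}
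|z-z'|\geq3^{-|v|}/6\quad\Longrightarrow\quad
|\psi(z)-\psi(z')|\leq\omega(|z-z'|).
\end{equation}

Let $e$ be an end of a live or terminal triangle, and let $z\neq e$ be a point of
$C$ in that triangle. Take a smallest live or terminal triangle that has $e$ as
an end and contains $z$. If it is terminal, then $\psi(z)=\psi(e)$. If it is
live, then $z$ lies in a child that misses $e$, and \eqref{eq_far} applies. In
both cases
\begin{equation}\label{eq_end}
|\psi(z)-\psi(e)|\leq\omega(|z-e|).
\end{equation}

Now let $z\neq z'$ be any points of $C$, and take a smallest live or terminal
triangle containing both. If it is terminal, then $\psi(z)=\psi(z')$. Otherwise
the points lie in different children. We use \eqref{eq_far} if these children are
not consecutive, and \eqref{eq_end} at their common end if they are. In all cases
\[
|\psi(z)-\psi(z')|\leq2\,\omega(2|z-z'|).
\]
By Whitney's extension theorem \cite{W34}, a function on a compact subset of
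$\R^2$ whose increments are uniformly $o(|z-z'|)$ has a $C^1$ extension to
$\R^2$. This completes the proof.
\end{proof}

\subsection{Absence of a Borel criterion}

We give $C(TM)$ the topology of uniform convergence on compact sets, which makes
it a Polish space.

\begin{proposition}[Encoding of trees]\label{prop_trees}
There is a continuous map $T\mapsto F_T$ from trees to reversible $C^0$-Finsler
structures on $\R^n$, all Euclidean outside a fixed ball, such that
\begin{enumerate}[\rm(a)]
\item $(F_T)_*$ is $C^{1,1}$, and every $x\neq0$ has a neighborhood with a smooth
$F_T$-family;
\item $F_T$ is of Pontryagin type at $0$ if and only if $T$ has an infinite
branch.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P'$ be the union of the interiors of the terminal triangles, and let
\[
Q'=\bigl((0,1)\times(-1,1)\bigr)\setminus\bigl([1/4,3/4]\times[-1/2,1)\bigr).
\]
The set $Q'$ is open and connected, and its closure contains $a$ and $b$. Let $g$
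be a smooth function of $x^1$, equal to $0$ for $x^1\leq1/3$ and to $1$ for
$x^1\geq2/3$. Choose $\zeta\in C_c^\infty((1/4,3/4)\times(-1/2,1))$ equal to $1$
on $\Delta\cap\{1/3\leq x^1\leq2/3\}$. We regard functions on $\R^2$ as functions
on $\R^n$, and we put $P=P'\times(-1,1)^{n-2}$ and $Q=Q'\times(-1,1)^{n-2}$.

For every $T$, the problem $(P,Q,g)$ has the smooth solutions
\[
f^-=(1-\zeta)g\ \text{ on }\{x^1<2/3\},\qquad
f^+=(1-\zeta)(g-1)\ \text{ on }\{x^1>1/3\}.
\]
If $T$ has an infinite branch, it also has the solution $f^0=g+\zeta(\psi-g)$ on
$\R^n$, where $\psi$ is given by Lemma~\ref{lem_koch}(b). Indeed, $f^0=g$ on $Q$.
Also $f^0=\psi$ on $P$, because a point of $P'$ with $\zeta\neq1$ lies in
$\Delta_0\cup\Delta_3$, where $\psi=g$. Note that $\|f^0\|_1<\infty$.

Let $\varphi_k(x)=2^kx-e_1$, and set
\[
P_k=\varphi_k^{-1}(P),\qquad Q_k=\varphi_k^{-1}(Q),\qquad g_k=g\circ\varphi_k.
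\]
The set $P_k\cup Q_k$ lies in the box
$\Pi_k=\varphi_k^{-1}([0,1]\times[-1,1]^{n-1})$. These compact boxes miss the
origin and converge to it. Choose $c_k\geq k2^k$ bounding the norms
$\|\cdot\|_{k+1}$ of $g_k$ and $f^\pm\circ\varphi_k$. Let $F_T$ be given by
Theorem~\ref{thm_main}.

A small neighborhood of a point $x\neq0$ meets only finitely many boxes. For each
of these we may assume that $\varphi_k$ maps the neighborhood into one of the two
half-spaces above. We take $f_k=f^\pm\circ\varphi_k$ for these $k$, and $f_k=0$
for the others. Items \eqref{it_smooth} and \eqref{it_dual} of the theorem give
(a).

If $T$ has an infinite branch, then $\|f^0\circ\varphi_k\|_1\leq c_k$ for all
large $k$. A small neighborhood of $0$ misses the remaining boxes, for which we
take $f_k=0$. By Item \eqref{it_suf}, that neighborhood carries an $F_T$-family.

Conversely, suppose that a neighborhood $V$ of $0$ carries an $F_T$-family. It
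contains some $\Pi_k$, so by Item \eqref{it_nec} the $k$-th problem has a
solution on $V$. Compose it with $\varphi_k^{-1}$ and restrict it to the plane
$\R^2\times\{0\}$. We get a $C^1$ function $f$ near $[0,1]\times[-1,1]$ that is
constant on each terminal triangle, with $f-g$ constant on $Q'$. Then
$f(b)-f(a)=1$, and $T$ has an infinite branch by Lemma~\ref{lem_koch}(a). This
proves (b).

It remains to arrange continuity. In the construction of $F_T$, only the
functions $p_k$ need to depend on $T$. For each nonempty word $w$, fix a smooth
$p_{kw}\geq0$ that is positive on
$\varphi_k^{-1}(\operatorname{int}\Delta_w\times(-1,1)^{n-2})$, vanishes to
infinite order elsewhere, and satisfies
\[
\|p_{kw}\|_{k+1+|w|}\leq8^{-|w|}\,\frac{2^{-k}}{8n}.
\]
Then $p_k=\sum_{w\text{ terminal}}p_{kw}$ is an admissible choice in
\eqref{eq_pq}. If $T$ and $T'$ have the same terminal words of length at most
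$l$, then $|F_T(x,y)-F_{T'}(x,y)|\leq2^{-l}|y|$. Those words are determined by
the membership in $T$ of finitely many sequences, so $T\mapsto F_T$ is
continuous.
\end{proof}

\begin{corollary}\label{cor_borel}
For every manifold $M$ of dimension $n\geq2$, the Pontryagin-type structures form
a complete analytic subset of $C(TM)$. Moreover, no Borel subset of $C(TM)$
agrees with this set on the class of reversible structures with
$F_*\in C^{1,1}$.
\end{corollary}

\begin{proof}
Fix a countable base of coordinate balls. For a ball $U$ of this base, the maps
$U\times S^{n-1}\to\R^n$ that satisfy Item (2) of Definition~\ref{def_family}
form a separable Fr\'echet space. The pairs $(F,X)$ in which $F$ is a
$C^0$-Finsler structure and $X$ is an $F$-family on $U$ form a Borel set. Indeed,
convexity and homogeneity of $F$ and the identity $F(x,X_u(x))=1$ are closed
conditions. Positivity of $F$ and injectivity in $u$ are $G_\delta$ conditions.
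Surjectivity onto $S_F[x]$ then follows from invariance of domain.

So the structures with a family on $U$ form an analytic set. A structure is of
Pontryagin type exactly when each member of a compact exhaustion of $M$ is
covered by finitely many balls of the base that carry families. Analytic sets are
closed under countable unions and intersections, so the set in the statement is
analytic.

Place the structures $F_T$ in $M$ by Remark~\ref{rem_transplant}, using one fixed
chart and metric. By Proposition~\ref{prop_trees}, the preimage of our set under
the continuous map $T\mapsto F_T$ is the set of trees with an infinite branch.
Both assertions follow.
\end{proof}

\begin{remark}
The usual regularity hypotheses, such as $F$ or $F_*$ being $C^m$, $C^{m,1}$ or
locally semiconvex, define Borel sets. By Corollary~\ref{cor_borel}, no countable
combination of them is equivalent to Definition~\ref{def_family}. Thus the
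criterion of Proposition~\ref{prop_C1} has no counterpart for general norms.

On surfaces, Proposition~\ref{prop_C2} shows that both of our obstructions
disappear when $F_*$ passes from $C^{1,1}$ to $C^2$. Its proof uses the cyclic
order of the unit circle, and we do not know whether it holds for $n\geq3$.
\end{remark}

\end{document}
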